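# The Exact Order of the Gaussian Approximation for ℓ² MOSUM Statistics under Arbitrary Cross-Sectional Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the maximum of $\ell^2$-aggregated moving sums (MOSUM) of a high-dimensional linear time series can be calibrated by a Gaussian maximum, and how accurately. Let $R$ be the long-run correlation matrix, $b$ the relative bandwidth, and $\kappa=\operatorname{tr}(R^3)/\operatorname{tr}(R^2)^{3/2}$. Under four moments, and for windows long enough that an explicit remainder vanishes, the approximation is valid if and only if $\kappa\log^{3/2}(1/b)\to0$. If $b$ is polynomially small, the Kolmogorov error has exact order $\min\{1,\kappa\log^{3/2}(1/b)\}$, up to that remainder. For $p$ independent series, the polynomial lower bound on $p$ in the theorem of Li, Chen, Wang and Wu is thus replaced by the necessary and sufficient condition $p\gg\log^3(1/b)$. The main tool is a Berry–Esseen bound for maxima of chi-square fields with arbitrary, possibly singular, correlation.

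## 1 Introduction

A structural break in a large panel often shifts many series by a small amount each. Such a break can be found by contrasting adjacent windows, adding the squared contrasts over the panel, and maximizing over time. Li, Chen, Wang and Wu (2024), henceforth LCWW, calibrate this statistic by the maximum of a Gaussian vector. Their Theorem 1 concerns $p$ independent linear processes of length $n$ with $q\ge8$ moments, and windows of length $m=bn$. It bounds the Kolmogorov error by a multiple of
$$
\frac{\log^{2/3}n}{m^{1/3}}+\Big(\frac{n^{4/q}\log^7(pn)}{p}\Big)^{1/6}+\Big(\frac{n^{4/q}\log^3(pn)}{p^{1-2/q}}\Big)^{1/3}.\tag{1}
$$
This requires $p\gg n^{4/(q-2)}$. They also treat weak spatial dependence, and identify the degeneracy caused by overlapping windows as an obstacle to faster rates.

Two recent papers continue this work. Li, Zou, Haddad and Chen (2026) scan over many bandwidths, under eight moments and decaying spatial dependence. Wu (2026) allows strong dependence by comparing with quadratic forms in Gaussian vectors instead. Both give sufficient conditions. Maxima of general quadratic statistics are studied by Koike (2019) and Cai and Hu (2026).

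Meanwhile, the central limit theorem of Chernozhukov, Chetverikov and Kato (2017), on which (1) rests, has been improved for singular covariances by Lopes and Masini (2026), Chernozhukov et al. (2026) and He and Cheng (2026). Put $L=\log(1/b)$. Each normalized squared contrast has a maximum over time of order $L/\sqrt p$. The optimal general bound of He and Cheng therefore gives at best $L^{5/2}/\sqrt p$ here, even for independent Gaussian data.

We show that the correct order is $L^{3/2}/\sqrt p$, and $\kappa L^{3/2}$ under general cross-sectional correlation (Theorem 1). The lower bound holds for every $R$, so it yields a necessary and sufficient condition (Corollary 1). For a single Gaussian window, the role of the third cumulant is known from Nourdin and Peccati (2015).

Both bounds come from one interpolation identity (Lemma 3). It uses the expansion of a multivariate gamma transform in principal minors, and the positivity of the resulting mixed derivatives, an idea of Royen (2014). Lemma 5 combines Stein kernel interpolation (Koike, 2019), the increment form of Gaussian comparison (Chatterjee, 2005), and a smooth version of the normal cone argument of Nazarov (2003) and Fang et al. (2023). Related two-face estimates appear in Chernozhukov et al. (2026) and He and Cheng (2026). Lemma 6(i) follows the hypercontractive method of Talagrand (1994); see also Chatterjee (2014).

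*Roadmap.* Section 2 states the main theorem. Section 3 gives the underlying results for chi-square fields and a multiscale extension. All proofs are in the Appendix.

*Notation.* We write $\|\cdot\|_y$ for the $L^y$ norm, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms, and $\mathcal E_0X=X-\mathbb EX$. For a vector, $|x|$ is the Euclidean norm and $M(x)=\max_tx_t$. For a matrix, $|A|$ is the entrywise absolute value. The Kolmogorov distance between the laws of $X$ and $X'$ is $\rho(X,X')$. Positive constants $c,C$ may change from line to line.

## 2 Testing High-Dimensional Change Points

### 2.1 The ℓ²-Based Test Statistic

Under the null hypothesis of no break, we observe
$$
Y_t=\mu_0+\sum_{k\ge0}A_k\eta_{t-k}\in\mathbb R^p,\qquad 1\le t\le n,
$$
where $A_k\in\mathbb R^{p\times\tilde p}$, $\sum_k\|A_k\|_F<\infty$, and $p,\tilde p$ are arbitrary. Let $\Lambda$ be the diagonal matrix of long-run standard deviations, assumed positive. Put $B_k=\Lambda^{-1}A_k$ and $B=\sum_kB_k$, so that $R=BB^\top$. For an integer $m=bn$, the statistic of LCWW is
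$$
\mathcal Q_n=\max_{m<i\le n-m}\mathcal E_0|V_i|^2,\qquad V_i=\frac1m\Lambda^{-1}\Big(\sum_{t=i-m}^{i-1}Y_t-\sum_{t=i}^{i+m-1}Y_t\Big).
$$
Let $\mathcal Z$ be centered Gaussian with
$$
\mathbb E\mathcal Z_i\mathcal Z_{i'}=\operatorname{tr}(R^2)\,m^{-2}g(|i-i'|/m),
$$
where $g(x)=2(2-3x)^2$ on $[0,1]$, $g(x)=2(2-x)^2$ on $[1,2]$, and $g=0$ afterwards. For $R=I_p$ this is the vector in Theorem 1 of LCWW. For general $R$, the factor $\operatorname{tr}(R^2)$ is the one used by Li et al. (2026). We study $\rho_n=\rho(\mathcal Q_n,M(\mathcal Z))$.

### 2.2 Gaussian Approximation

**Assumption 1 (Finite moment).** The $\eta_{t,j}$ are i.i.d. with mean zero, variance one and $\|\eta_{t,j}\|_q\le\mu_q$, for some $q\ge4$.

**Assumption 2 (Temporal dependence).** For some $C_0,\beta>0$ and all $l\ge0$,
$$
\Big\|\sum_{k\ge l}\sum_{k'\ge0}|B_k^\top B_{k'}|\Big\|_F\le C_0\|R\|_F(1\vee l)^{-\beta}.
$$

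Assumption 2 does not restrict $R$. For example, it holds for $B_k=a_kB$ with any $B$ if $\sum_{k\ge l}|a_k|\le C(1\vee l)^{-\beta}$. It also holds, with constant $C_0^2$, under the following dependence condition of LCWW.

**Assumption 3 (Cross-sectional independence, optional).** The $A_k$ are diagonal $p\times p$ matrices, and $\max_j\sum_{k\ge l}|B_{k,jj}|\le C_0(1\vee l)^{-\beta}$ for all $l\ge0$.

Define
$$
\kappa=\frac{\operatorname{tr}(R^3)}{\operatorname{tr}(R^2)^{3/2}}\in[p^{-1/2},1],\qquad L=\log(1/b),\qquad L_*=L+\log(m\wedge\kappa^{-1})\le\log n .
$$
Let $\beta'=\beta\wedge(1/2-1/q)$ and $\chi=n^{1/q}m^{-1/2}$. Let $\vartheta=1$ in general, and $\vartheta=p^{2/q-1/2}$ under Assumption 3. Set
$$
\mathcal R_n=m^{-\beta'}\log^{3/2}n+\big\{\vartheta(\chi+\chi^2)\log^2n\big\}^{q/(q+2)}.
$$

**Theorem 1 (Two-sided Gaussian approximation).** There are absolute constants $b_0,c>0$ such that, under the null hypothesis and Assumptions 1 and 2, for all $b\le b_0$,
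$$
c\min\{1,\kappa L^{3/2}\}-C\mathcal R_n\ \le\ \rho_n\ \le\ C\big(\kappa L_*^{3/2}+\mathcal R_n\big).
$$
The constant $C$ depends only on $q,\mu_q,\beta,C_0$.

If $m\ge n^{2/q+\delta}$ for a fixed $\delta>0$, then $\mathcal R_n$ is polynomially small in $n$, uniformly in $p$ and $R$.

**Corollary 1 (Sharp condition and exact order).** In the setting of Theorem 1, let $b\to0$ and $\mathcal R_n\to0$.

(i) $\rho_n\to0$ if and only if $\kappa L^{3/2}\to0$.

(ii) If $\log(m\wedge p)=O(L)$ and $\mathcal R_n=o(\kappa L^{3/2})$, then $\rho_n\asymp\min\{1,\kappa L^{3/2}\}$.

(iii) If $\|R\|_{\rm op}=O(1)$, then $\kappa\asymp p^{-1/2}$, and $\rho_n\to0$ if and only if $p/L^3\to\infty$.

**Remark 1 (Comparison with LCWW).** Under Assumption 3, let $q\ge8$, $\beta>1/3$ and $m\ge n^{2/q}$. Then $\beta'>1/3$ and the second term of $\mathcal R_n$ is $O(p^{-1/5}\log^2n)$. So our upper bound is of smaller order than (1) for every $p$. For $q=8$ and $m\asymp\sqrt n$, the requirement $p\gg n^{2/3}$ becomes $p\gg\log^3n$, which is necessary.

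Short windows are also allowed under Assumption 3. We have $\mathcal R_n\to0$ once $m^{\beta'}\gg\log^{3/2}n$ and $(np)^{2/q}\log^4n=o(m\sqrt p)$. For $m<n^{2/q}$ or $\beta\le1/3$, we do not claim that our bound is always smaller than (1).

**Remark 2 (A common factor).** If all off-diagonal entries of $R$ equal $a\in[0,1/2]$, then $\kappa\asymp\min\{1,p^{-1/2}+(a\sqrt p)^3\}$. The condition in Corollary 1(i) becomes $p\gg L^3$ together with $a\sqrt{pL}\to0$.

**Remark 3 (Scope).** The leading terms of the two bounds match when $\log(m\wedge p)=O(L)$, for instance when $b\le n^{-\delta}$. Otherwise they may differ by the factor $(L_*/L)^{3/2}$. We do not claim that $\mathcal R_n$ is optimal. As in Theorem 1 of LCWW, the normalizing constants are treated as known. Nonlinear errors and the Two-Way MOSUM are not covered.

## 3 Maxima of Chi-Square Fields

### 3.1 Upper and Lower Bounds

Let $u_1,\dots,u_N$ be unit vectors in a Euclidean space, and $r_{st}=\langle u_s,u_t\rangle$. Take independent standard Gaussian vectors $\xi_j$, $j\ge1$, and an independent matrix $\xi_0$ with i.i.d. standard normal entries. For finitely many weights $\lambda_j>0$ with $\sum_j\lambda_j^2=2$, define
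$$
U_{jt}=\langle\xi_j,u_t\rangle,\quad F_t=\frac12\sum_j\lambda_j(U_{jt}^2-1),\quad Z_t=u_t^\top\xi_0u_t,\quad \kappa=\frac1{\sqrt8}\sum_j\lambda_j^3.\tag{2}
$$
Both $F$ and $Z$ have covariance $(r_{st}^2)$. If the $\lambda_j$ are the nonzero eigenvalues of $\sqrt2R/\|R\|_F$, the two definitions of $\kappa$ agree.

**Theorem 2 (Arbitrary correlation).** There is an absolute $C$ such that, for every $\ell\ge\log(eN)$,
$$
\rho(M(F),M(Z))\le C(\kappa\ell^{3/2}+e^{-\ell}).
$$

The MOSUM contrast at location $i$ with window length $m'$ is the unit vector
$$
u_{i,m'}=(2m')^{-1/2}\big(\mathbf 1_{[i-m',i)}-\mathbf 1_{[i,i+m')}\big).
$$

**Theorem 3 (MOSUM fields).** For the vectors $u_{i,m}$, $m<i\le n-m$, with $b\le b_0$,
$$
c\min\{1,\kappa L^{3/2}\}\le\rho(M(F),M(Z))\le C\kappa\log^{3/2}\{1/(b\kappa)\},
$$
where $b_0,c,C$ are absolute.

For serially independent Gaussian errors the distance in Theorem 3 equals $\rho_n$, so no remainder is needed.

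### 3.2 Linear Processes and Multiscale Scans

Let $\mathcal I$ be any nonempty set of pairs $\iota=(i,m')$ with $m'\ge m$ and $m'<i\le n-m'$. Put
$$
Q_\iota=\frac1{\sqrt2\|R\|_F}\,\mathcal E_0\Big|\sum_tu_\iota(t)\Lambda^{-1}Y_t\Big|^2 .
$$
Build $F$ and $Z$ from $(u_\iota)_{\iota\in\mathcal I}$ and the nonzero eigenvalues of $\sqrt2R/\|R\|_F$.

**Proposition 1 (Reduction).** Under the null hypothesis and Assumptions 1 and 2,
$$
|\rho(M(Q),M(Z))-\rho(M(F),M(Z))|\le C\mathcal R_n,
$$
where $C$ depends only on $q,\mu_q,\beta,C_0$.

**Corollary 2 (Multiscale scans).** Under the same conditions, $\rho(M(Q),M(Z))\le C(\kappa\log^{3/2}n+\mathcal R_n)$. The same bound holds if $Z$ is replaced by the chi-square field with $p$ equal weights, which is the calibration of Li et al. (2026).

## References

Cai, L. and Hu, Q. (2026). Approximation theorems for high-dimensional canonical U-statistics: Gaussian chaos and phase transition. arXiv:2609.20529.

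Chatterjee, S. (2005). An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

Chatterjee, S. (2014). *Superconcentration and Related Topics*. Springer.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Related Fields* 162.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* 45.

Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

de la Peña, V. and Giné, E. (1999). *Decoupling*. Springer.

Fang, X., Koike, Y., Liu, S.-H. and Zhao, Y.-K. (2023). High-dimensional central limit theorems by Stein's method in the degenerate case. arXiv:2305.17365.

He, H. and Cheng, G. (2026). The optimal rate in the high-dimensional central limit theorem for rectangles. arXiv:2612.19649.

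Koike, Y. (2019). Gaussian approximation of maxima of Wiener functionals and its application to high-frequency data. *Ann. Statist.* 47.

Li, J., Chen, L., Wang, W. and Wu, W. B. (2024). ℓ² inference for change points in high-dimensional time series via a Two-Way MOSUM. *Ann. Statist.* 52. Results are quoted from arXiv:2208.13074.

Li, J., Zou, H., Haddad, M. F. C. and Chen, L. (2026). One scalar suffices: multiscale change-point detection in high dimensions. arXiv:2612.34117.

Lopes, M. E. and Masini, R. (2026). High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.

Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Lecture Notes in Math.* 1807.

Nourdin, I. and Peccati, G. (2015). The optimal fourth moment theorem. *Proc. Amer. Math. Soc.* 143.

Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions. arXiv:1408.1028.

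Sakhanenko, A. I. (1985). Estimates in an invariance principle. *Trudy Inst. Mat. (Novosibirsk)* 5.

Talagrand, M. (1994). On Russo's approximate zero-one law. *Ann. Probab.* 22.

Wu, W. B. (2026). Gaussian quadratic calibration for Euclidean MOSUM under strong cross-sectional dependence. arXiv:2612.02796.

## Appendix A. Technical Proofs

### A.1 Some Useful Lemmas

**Lemma 1 (Chernozhukov, Chetverikov and Kato, 2015, Theorem 3).** If $Z$ is centered Gaussian with unit variances, then $\sup_x\mathbb P(|M(Z)-x|\le\varepsilon)\le4\varepsilon(1+\mathbb EM(Z))$. Consequently, for random variables $X,X'$ on one space,
$$
|\rho(X,M(Z))-\rho(X',M(Z))|\le4\varepsilon(1+\mathbb EM(Z))+\mathbb P(|X-X'|>\varepsilon).\tag{3}
$$

**Lemma 2 (Standard inequalities).** Let $y\ge2$.

(a) (Hanson–Wright.) For standard Gaussian $\xi$ and symmetric $A$, $\|\mathcal E_0\xi^\top A\xi\|_y\le C(\sqrt y\|A\|_F+y\|A\|_{\rm op})$.

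(b) (Hypercontractivity.) A polynomial $f$ of degree two in independent Gaussian or Rademacher variables satisfies $\|f\|_y\le y\|f\|_2$. The Ornstein–Uhlenbeck semigroup satisfies $\|\mathsf P_sf\|_2\le\|f\|_{1+e^{-2s}}$ for every $f$.

(c) (Sakhanenko, 1985.) Independent centered $\eta_1,\dots,\eta_m\in L^q$, $q>2$, can be coupled with independent centered Gaussian $\eta_t^*$ of the same variances so that $\mathbb E\max_{k\le m}|\sum_{t\le k}(\eta_t-\eta_t^*)|^q\le C_q\sum_t\mathbb E|\eta_t|^q$.

(d) (de la Peña and Giné, 1999, Theorem 3.1.1.) Let $(X_j)$ be independent, $(X'_j)$ an independent copy, and $\varphi^{jj'}$ integrable Banach-valued kernels. The $L^y$ norm of $\sum_{j\ne j'}\varphi^{jj'}(X_j,X_{j'})$ is at most $C$ times that of $\sum_{j\ne j'}\varphi^{jj'}(X_j,X'_{j'})$.

### A.2 Proof of Theorem 2

The weights of size $O(\kappa)$ carry at least half of the variance. Lemma 5 replaces their contribution by a Gaussian vector. This vector then supplies the smoothness (Lemma 4) needed to replace the remaining weights through a third-order identity (Lemma 3). All constants in Sections A.2 and A.3 are absolute.

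Write $\lambda_*=\max_j\lambda_j$, so that $\lambda_*\le\sqrt2\kappa^{1/3}$ and $\sum_j\lambda_j^4\le4\kappa^{4/3}$. Put
$$
K=\sqrt\ell,\qquad\tau=e^{2\ell},\qquad d_{st}=(1-r_{st}^2)^{1/2},\qquad h(a)=\exp\Big(-\sum_te^{-\tau a_t}\Big).
$$
For a random vector $X$, the function $G_X(a)=\mathbb Eh(a-X)$ is the distribution function of $\tilde X=X+\varsigma/\tau$. Here $\varsigma$ is independent of $X$ and has i.i.d. standard Gumbel entries. We have $\|\max_t|\varsigma_t|\|_2\le C\ell$ and $\mathbb P(\max_t|\varsigma_t|>2\ell)\le2e^{-\ell}$. Hence, by (3),
$$
|\rho(M(\tilde X),M(Z))-\rho(M(X),M(Z))|\le Ce^{-\ell}.\tag{4}
$$

For a set of indices $J$, let $\partial_J=\prod_{t\in J}\partial_t$ and $\mathbf r_J=(r_{st})_{s,t\in J}$. With $\pi_t=e^{\tau(X_t-a_t)}$ and $S=\sum_t\pi_t$,
$$
(\partial_Jh)(a-X)=\tau^{|J|}e^{-S}\prod_{t\in J}\pi_t\in[0,\tau^{|J|}].
$$
Define the operators
$$
e_k=\sum_{|J|=k}\det(\mathbf r_J)\,\partial_J,\qquad\mathcal A=e_1^2-2e_2=\sum_{s,t}r_{st}^2\partial_s\partial_t.
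$$
Then $e_kG_X\ge0$ for every $X$, and $e_1$ is differentiation along $\mathbf 1=(1,\dots,1)$.

Summands of random vectors below are independent. Let $W_\nu=\frac\nu2(U_t'^2+U_t''^2)_t$, where $U',U''$ are independent copies of $(U_{1t})_t$. Let $H_\nu$ be convolution with the law of $\nu\sqrt{\mathsf e}\,Z$, where $\mathsf e$ is an independent standard exponential variable.

For $\theta\in[0,1]$, let $v_\theta\ge0$ be independent of everything else and infinitely divisible, with no drift and Lévy density $\sum_j(e^{-v/\lambda_j^2}-e^{-v/(\theta\lambda_j)^2})/(2v)$. Then
$$
\mathbb Ee^{-sv_\theta}=\prod_j\Big(\frac{1+\theta^2\lambda_j^2s}{1+\lambda_j^2s}\Big)^{1/2},\quad\mathbb Ev_\theta=\frac{1-\theta^2}2\sum_j\lambda_j^2,\quad\operatorname{Var}v_\theta\le\frac12\sum_j\lambda_j^4.\tag{5}
$$

**Lemma 3 (Interpolation identity).** Let the weights be arbitrary, not necessarily normalized. For any random vector $X$, put $X_\theta=X+\theta F+\sqrt{v_\theta}Z$. Then
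$$
G_{X_0}-G_{X_1}=\frac12\sum_j\int_0^1\mathcal L_{\theta\lambda_j}G_{X_\theta+W_{\theta\lambda_j}}\frac{d\theta}\theta,
$$
where
$$
\mathcal L_\nu=\sum_{k\ge3}(k-2+2H_\nu-\nu e_1)\nu^ke_k-\nu^3e_1e_2+\nu^3H_\nu e_1\Big(1+\frac{\nu e_1}2\Big)(e_1^2-2e_2).\tag{6}
$$

*Proof.* The density of $\tilde X$ and all its derivatives are integrable. Transform densities with the kernel $e^{-\langle z,a\rangle}$, $z\in i\mathbb R^N$, and identify each operator with its symbol. Thus $\partial_t=z_t$, $\mathcal A\le0$ and $H_\nu=(1-\nu^2\mathcal A/2)^{-1}$. The transform of $W_\nu$ is $D_\nu^{-1}$, where
$$
D_\nu=\det(I+\nu\operatorname{diag}(z)\mathbf r)=\sum_{k\ge0}\nu^ke_k.
$$
With $\nu_j=\theta\lambda_j$, (5) shows that $X_\theta$ has transform
$$
T_\theta=\mathbb Ee^{-\langle z,X\rangle}\prod_je^{\nu_je_1/2}D_{\nu_j}^{-1/2}H_{\nu_j}^{-1/2}H_{\lambda_j}^{1/2}.
$$
Therefore
$$
\theta\,\partial_\theta T_\theta=-\frac12\sum_j\big[\nu\partial_\nu D_\nu-\nu e_1D_\nu+\nu^2\mathcal AH_\nu D_\nu\big]_{\nu=\nu_j}D_{\nu_j}^{-1}T_\theta.
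$$
Let $E_\nu=\sum_{k\ge3}\nu^ke_k$. We have $D_\nu=H_\nu^{-1}+\nu e_1+\nu^2e_1^2/2+E_\nu$ and $\nu^2\mathcal AH_\nu=2(H_\nu-1)$. Hence
$$
\begin{aligned}
\nu\partial_\nu D_\nu-\nu e_1D_\nu&=-\nu^2\mathcal A-\nu^3e_1e_2-\nu e_1E_\nu+\sum_{k\ge3}k\nu^ke_k,\\
\nu^2\mathcal AH_\nu D_\nu&=\nu^2\mathcal A+\nu^3H_\nu e_1(1+\nu e_1/2)\mathcal A+2(H_\nu-1)E_\nu.
\end{aligned}
$$
These two lines add up to $\mathcal L_\nu$. Integrate in $\theta$, use uniqueness of Fourier transforms, and integrate the densities over a lower orthant. ∎

**Lemma 4 (Gaussian derivatives).** For $\sigma^2\in[1/2,1]$, $0\le j\le4$ and $k\ge0$, we have $\|e_1^je_kG_{\sigma Z}\|_\infty\le(CK)^{j+k}$.

*Proof.* Write $G=G_{\sigma Z}$. Let $P_J$ be the orthogonal projection onto the span of $\{u_t:t\in J\}$, and let $\nabla_J=\sum_t|P_Ju_t|^2\partial_t$. For $t\in J$ we have $|P_Ju_t|=1$. For $t\notin J$ we have $\det\mathbf r_{J\cup\{t\}}=(1-|P_Ju_t|^2)\det\mathbf r_J$. Thus
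$$
e_1\det(\mathbf r_J)\partial_J=\det(\mathbf r_J)\nabla_J\partial_J+\sum_{t\notin J}\det(\mathbf r_{J\cup\{t\}})\partial_{J\cup\{t\}}.\tag{7}
$$

Let $|J|=k\ge1$ and $J_1,\dots,J_i\subset J$, with $i\le4$. On functions of $a-\sigma Z$, the operator $-\sigma\nabla_{J_l}$ acts as differentiation in $\xi_0$ along $P_{J_l}$. Gaussian integration by parts gives
$$
\nabla_{J_1}\cdots\nabla_{J_i}\partial_JG(a)=(-\sigma)^{-i}\,\mathbb E[\mathsf W\,\partial_Jh(a-\sigma Z)],
$$
where $\mathsf W$ is the Wick product of the variables $\langle\xi_0,P_{J_l}\rangle$. These have variance at most $k$. So $\|\mathsf W\|_2\le Ck^{i/2}$. Outside an event of probability $8e^{-8k\ell}$ they are all bounded by $4kK$, and then $|\mathsf W|\le C(kK)^i$. Consequently
$$
|\nabla_{J_1}\cdots\nabla_{J_i}\partial_JG|\le C(kK)^i(\partial_JG+\tau^ke^{-4k\ell})\le C(kK)^i(\partial_JG+N^{-k}).\tag{8}
$$

Fix $a$ and put $g_k(x)=1+e_kG(a+x\mathbf 1)\ge1$. Summing (7) over $|J|=k$ and using (8), we get
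$$
|g_k'-(k+1)(g_{k+1}-1)|\le C_1kKg_k,\qquad k\ge0.
$$
In particular $g_{k+1}'\ge-C_1(k+1)Kg_{k+1}$. So $g_{k+1}\ge g_{k+1}(0)/e$ on $[0,1/(C_1(k+1)K)]$. Integrating $(k+1)(g_{k+1}-1)\le g_k'+C_1kKg_k$ over this interval yields
$$
g_{k+1}(0)/e-1\le2C_1K\sup g_k.
$$
Since $a$ is arbitrary and $g_0\le2$, induction gives the claim for $j=0$.

Applying (7) $j$ times writes $e_1^je_k$ as a sum of terms $\det(\mathbf r_J)\nabla_{J_1}\cdots\nabla_{J_i}\partial_J$ with $0\le i\le j$, $|J|=k+j-i$ and $J_l\subset J$. Each $J$ occurs at most $C(k+1)^{j-i}$ times. Now use (8) and the case $j=0$, and absorb the powers of $k+1$ into $C^{j+k}$. ∎

One consequence will be used twice. If $v>0$ is independent of $Z$ and $\mathbb Ev=1$, then
$$
\rho(\sqrt vM(Z),M(Z))\le C(K^4\operatorname{Var}v+e^{-\ell}).\tag{9}
$$
Indeed, by (4), $\psi(x)=G_Z(x\mathbf 1)$ is within $Ce^{-\ell}$ of the distribution function of $M(Z)$. For $|x|\le2K$, Lemma 4 bounds the first two derivatives of $v\mapsto\psi(x/\sqrt v)$ on $[1/2,\infty)$ by $CK^4$. This function is bounded, so it differs from its tangent at $1$ by at most $CK^4(v-1)^2$ for all $v>0$. Take expectations. For $|x|>2K$, use monotonicity and $\mathbb P(|M(Z)|\ge2K)\le2e^{-\ell}$.

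**Lemma 5 (Small weights).** Suppose that $\sigma^2=\frac12\sum_j\lambda_j^2\in[1/2,1]$ and $\lambda_*K\le c_1$, for a small absolute $c_1$. Then $\|G_F-G_{\sigma Z}\|_\infty\le C(\lambda_*K^3+e^{-\ell})$.

*Proof.* Let $\nabla$ be the gradient in all the Gaussian variables $\xi$, and let $\mathcal Nf=\xi\cdot\nabla f-\operatorname{tr}\nabla^2f$. Put $\Delta_{st}=\nabla F_s\cdot\nabla F_t-2\sigma^2r_{st}^2$ and $P_t=u_tu_t^\top$.

*Step 1: a good event.* The variables $\Delta_{tt}$, $\Delta_{ss}-\Delta_{tt}$ and $\Delta_{ss}+\Delta_{tt}-2\Delta_{st}$ have the form $\sum_j\lambda_j^2\mathcal E_0\xi_j^\top A\xi_j$, with $A=P_t$, $P_s-P_t$ and $(P_s-P_t)^2$ respectively. These matrices have rank at most two, and operator norms $1$, $d_{st}$ and $d_{st}^2$. Apply Lemma 2(a) with $y=16\ell$. We obtain an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le Ce^{-14\ell}$ on which, for all $s,t$,
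$$
\begin{gathered}
|F_t|+|Z_t|\le CK,\qquad|\Delta_{tt}|\le\epsilon,\\
|\Delta_{ss}-\Delta_{tt}|\le\epsilon d_{st},\qquad|\Delta_{ss}+\Delta_{tt}-2\Delta_{st}|\le\epsilon d_{st}^2.
\end{gathered}\tag{10}
$$
Here $\epsilon=C\lambda_*K\le1/8$.

Fix $a$ and $\theta\in(0,1)$. Let $X=\theta F+\sqrt{1-\theta^2}\sigma Z$, and write $h_s,h_{st}$ for the derivatives of $h$ at $a-X$. Then $\mathcal NX=2\theta F+\sqrt{1-\theta^2}\sigma Z$, and
$$
\gamma_{st}:=\nabla X_s\cdot\nabla X_t=(1+\theta^2)\sigma^2r_{st}^2+\theta^2\Delta_{st}
=r_{st}\Big\{\theta^2\sum_j\lambda_j^2U_{js}U_{jt}+(1-\theta^2)\sigma^2r_{st}\Big\}.
$$
The matrix in braces is positive semidefinite, so $\gamma_{ss}\gamma_{tt}-\gamma_{st}^2\ge d_{st}^2\gamma_{ss}\gamma_{tt}$. On $\mathcal G$ we have $3/8\le\gamma_{tt}\le3$.

*Step 2: boundary estimates.* We claim that
$$
\mathbb E\mathbf 1_{\mathcal G}\sum_sh_s\le CK,\qquad\mathbb E\mathbf 1_{\mathcal G}\sum_{s<t}d_{st}^2h_{st}\le CK^2.\tag{11}
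$$
Let $\alpha=c/K$ with $c$ small, and $\Phi=\alpha S/\tau$. Each $X_t$ is convex in $\xi$, hence so is $\Phi$, and $\xi\mapsto\xi+\nabla\Phi$ is injective. A change of variables gives
$$
\mathbb E\big[\det(I+\nabla^2\Phi)\exp(-\xi\cdot\nabla\Phi-|\nabla\Phi|^2/2)\big]\le1.\tag{12}
$$
Here $\nabla^2\Phi=\mathsf A+\mathsf B$, where $\mathsf A=\alpha\sum_t\pi_t\nabla^2X_t$ and $\mathsf B=\alpha\tau\sum_t\pi_t\nabla X_t\nabla X_t^\top$.

On $\mathcal G\cap\{S\le10\ell\}$ we have $0\preceq\mathsf A\preceq I$, so
$$
\det(I+\mathsf A+\mathsf B)\ge\exp(\operatorname{tr}\mathsf A-\|\mathsf A\|_F^2/2)\det(I+\mathsf B/2).
$$
On the same event $\|\mathsf A\|_F^2\le2\alpha^2S^2$, $|\nabla\Phi|^2\le3\alpha^2S^2$, and
$$
\xi\cdot\nabla\Phi-\operatorname{tr}\mathsf A=\alpha\sum_t\pi_t\mathcal NX_t\le C\alpha KS.
$$
For small $c$, the integrand in (12) is therefore at least
$$
e^{-S}\det(I+\mathsf B/2)=\sum_J(\alpha/2)^{|J|}\det(\gamma_J)\,\partial_Jh(a-X).
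$$
The terms with $|J|=1,2$ give (11) restricted to $\{S\le10\ell\}$. On $\{S>10\ell\}$, both sums in (11) are at most $\tau^2S^2e^{-S}\le C$.

*Step 3: interpolation.* Since $\mathcal NF_s=2F_s$, integration by parts gives
$$
\frac d{d\theta}\mathbb Eh(a-X)=\frac\theta2\sum_{s,t}\mathbb E\Delta_{st}h_{st}.
$$
Put $w_s=\Delta_{ss}/(\gamma_{ss}\vee\frac14)$. A second integration by parts, along the vector field $w_s\nabla X_s$, gives
$$
\sum_{s,t}\mathbb E\Delta_{st}h_{st}=-\sum_s\mathbb Eh_s(w_s\mathcal NX_s-\nabla w_s\cdot\nabla X_s)+\sum_{s,t}\mathbb E(\Delta_{st}-w_s\gamma_{st})h_{st}.
$$
All coefficients of $h_s$ and $h_{st}$ are bounded in $L^2$. So $\mathcal G^c$ contributes at most $CN^2\tau^2e^{-7\ell}\le Ce^{-\ell}$.

On $\mathcal G$, $w_s$ is a $C$-Lipschitz function of $\Delta_{ss}$, the same for all $s$, and $|w_s|\le C\epsilon$. Also $|\nabla\Delta_{ss}|\le2\lambda_*|\nabla F_s|\le C\epsilon$. Thus the coefficient of $h_s$ is at most $C\epsilon K$ in absolute value.

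In the last sum, the diagonal terms vanish on $\mathcal G$. For $s<t$, the total coefficient of $h_{st}\ge0$ is
$$
\tfrac12(w_s-w_t)(\gamma_{ss}-\gamma_{tt})+\tfrac12(w_s+w_t)(\gamma_{ss}+\gamma_{tt}-2\gamma_{st})-(\Delta_{ss}+\Delta_{tt}-2\Delta_{st}).
$$
By (10), its absolute value is at most $C\epsilon d_{st}^2$. Now (11) bounds the derivative by $C(\epsilon K^2+e^{-\ell})$. Integrate in $\theta$. ∎

*Proof of Theorem 2.* We may assume that $\kappa K^3$, and hence $\lambda_*K$, is below any prescribed absolute constant. Write $F=F'+F''$, where $F''$ contains the weights exceeding $\sqrt8\kappa$. Their squares sum to at most $\sum_j\lambda_j^3/(\sqrt8\kappa)=1$. So $\sigma^2=\operatorname{Var}F'_t\ge1/2$.

Condition on $F''$ and apply Lemma 5 to $F'$. With $Z'$ an independent copy of $Z$,
$$
\|G_F-G_{\sigma Z'+F''}\|_\infty\le C(\kappa K^3+e^{-\ell}).
$$
Convolution with a probability measure contracts the supremum norm. Hence Lemma 4 and (6) give $\|\mathcal L_\nu G_{\sigma Z'+X}\|_\infty\le C\nu^3K^3$ for all $\nu\le\lambda_*$ and all independent $X$. Lemma 3, applied to $F''$ with base vector $\sigma Z'$, now yields
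$$
\|G_{\sigma Z'+F''}-G_{\sqrt vZ}\|_\infty\le C\kappa K^3,\qquad v=\sigma^2+v_0.
$$
By (5), $\mathbb Ev=1$ and $K^4\operatorname{Var}v\le2(\kappa K^3)^{4/3}\le2\kappa K^3$. Conclude with (4) and (9). ∎

### A.3 Proof of Theorem 3

We first thin the grid, which gives the upper bound. For the lower bound we integrate Lemma 3 along the diagonal. Terms containing $e_1$ then become small. The positive term $e_3$, which measures ties among three windows, is shown to be large. We decrease $b_0$ whenever needed.

*Maximal inequalities.* For MOSUM vectors, $d_{st}\le|u_s-u_t|\le C\sqrt{|s-t|/m}$. Lemma 2(a) and dyadic chaining give, for $y\ge4$ and $k\le m$,
$$
\Big\|\max_{s\le t\le s+k}|F_t-F_s|\Big\|_y\le C(\sqrt y+\lambda_*y)\sqrt{k/m}.\tag{13}
$$
The $i$th dyadic level contributes the summable factor $2^{i/y-i/2}$. The same bound holds for $\Delta_{tt}/\lambda_*=\sum_j(\lambda_j^2/\lambda_*)(U_{jt}^2-1)$, and for $Z$ without the term $\lambda_*y$. Cover the indices by $C/b$ intervals of length $m$ and take $y=L$. This gives
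$$
\begin{gathered}
\mathbb E\max_t|Z_t|\le C\sqrt L,\\
\mathbb E\max_t|F_t|+\lambda_*^{-1}\mathbb E\max_t|\Delta_{tt}|\le C(\sqrt L+\lambda_*L).
\end{gathered}\tag{14}
$$

*Thinning and the upper bound.* Let $\varepsilon=b\kappa$, and retain every $k$th index, where $k=\lceil\varepsilon^{10}m\rceil$. By (13), the resulting change in $M(F)$ or $M(Z)$ has fourth moment at most $C(n/k)((k-1)/m)^2\le C\varepsilon^9$. By (3) with threshold $\varepsilon^2$, thinning changes $\rho(M(F),M(Z))$ by at most $Cb\kappa$. This is negligible for both bounds.

At most $\varepsilon^{-11}$ indices remain, so we may take $\ell=12\log(1/\varepsilon)$. Theorem 2 gives the upper bound.

From now on we use this $\ell$ and label the thinned grid $1,\dots,N$. The fields are stationary. Their restrictions to sets at mutual distance at least $n_0=\lceil2m/k\rceil$ are independent, and $N/n_0\ge c/b$.

*A large weight.* By (14), fix $A_0\ge1$ such that $\mathbb P(M(Z)>A_0\sqrt L/5)\le1/4$. Suppose $\lambda_1=\lambda_*>A_0/\sqrt L$. If $U_{1t}^2>L$ and the other summands of $F_t$ total at least $-2$, then $F_t>A_0\sqrt L/5$. By independence and Chebyshev's inequality, this has probability at least $c\sqrt{b/L}$. There are $c/b$ independent coordinates, so $\mathbb P(M(F)>A_0\sqrt L/5)\ge3/4$. The distance is then at least $1/2$.

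We may therefore assume that $\lambda_*\le A_0/\sqrt L$.

**Lemma 6 (Concentration and triple ties).** Let $X=\theta F+W_\nu+\sqrt vZ$, with constants $\theta\in[0,1]$, $\nu\in[0,\lambda_*]$, $v\in[0,2]$ and $\theta+v>0$.

(i) If $T$ is an interval of at least $N/4$ indices, then $\max_TX$ and $\max_T\tilde X$ have variance at most $C/L$.

(ii) There is an interval $I\subset\mathbb R$ of length $C/\sqrt L$ such that
$$
\mathbb P(M(\tilde X)\in I)\ge2/3,\qquad\int_Ie_3G_X(x\mathbf 1)\,dx\ge cL.
$$

*Proof.* Let $T^\circ$ be an interval of at most $3n_0$ indices. Then $T$ contains $c/b$ translates of $T^\circ$ at distance at least $n_0$ from each other and from $T^\circ$. The maxima over all these sets are i.i.d. and have no atoms. Hence
$$
\mathbb P(\max\nolimits_{T^\circ}X\ge\max\nolimits_TX)\le Cb,\tag{15}
$$
and the same holds for $\tilde X$.

(i) Let $\phi=\max_TX$. Almost everywhere, $\nabla\phi=\nabla X_t$ for a maximizer $t$. By (14), $\mathbb E\max_t|\nabla F_t|^2\le C$. Since $\nu\le\lambda_*$, the same holds for $W_\nu$. So $\mathbb E|\nabla\phi|^2\le C$.

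Group the Gaussian variables into blocks of $m$ consecutive times, using the row index for $\xi_0$. Let $\phi_i$ be the length of the part of $\nabla\phi$ in block $i$. By (15), $\mathbb P(\phi_i\ne0)\le Cb$. The semigroup formula for the variance, Lemma 2(b) and Hölder's inequality give
$$
\operatorname{Var}\phi\le2\int_0^\infty e^{-2s}\sum_i\|\mathsf P_s\phi_i\|_2^2\,ds\le2\,\mathbb E|\nabla\phi|^2\int_0^\infty e^{-2s}(Cb)^{\tanh s}ds\le\frac CL.
$$
Smoothing changes the maximum by at most $C\ell/\tau\le C/\sqrt L$ in $L^2$.

(ii) Choose index intervals $T_1,T_2,T_3$ of equal length, separated by gaps of $n_0$ indices, whose complement $T_0$ has at most $2n_0+2$ indices. Let $T_i'$ be $T_i$ without its first and last $n_0$ indices. At $a=x\mathbf 1$, put $h_T=\prod_{t\in T}e^{-\pi_t}$ and
$$
\psi_i=\tau h_{T_i}\sum_{s\in T_i'}\pi_s\ \le\ \psi_i'=\tau h_{T_i'}\sum_{s\in T_i'}\pi_s.
$$
Then $f=\mathbb E\psi_i'$ is the density of $\max_{T_i'}\tilde X$. The function $\tilde f=\mathbb E\psi_i$ is its density on the event $\{\max_{T_i'}\tilde X=\max_{T_i}\tilde X\}$. Let $f_0(x)=1-\mathbb Eh_{T_0}=\mathbb P(\max_{T_0}\tilde X>x)$. By (15),
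$$
\int(f-\tilde f)\le Cb,\qquad\int f_0f\le Cb.
$$

Triples in $T_1'\times T_2'\times T_3'$ have $\det\mathbf r_J=1$. Keeping only these and using independence,
$$
e_3G_X(x\mathbf 1)\ge\mathbb E\psi_1\psi_2\psi_3h_{T_0}\ge\mathbb E\psi_1\psi_2\psi_3-\mathbb E\psi_1'\psi_2'\psi_3'(1-h_{T_0})=\tilde f^3-f^3f_0.
$$
This is at least $f^3/16$ on $\Omega=\{\tilde f\ge f/2,\ f_0\le1/16\}$, and $\int_{\Omega^c}f\le Cb$.

By (i), some interval $I$ of length $C/\sqrt L$ satisfies $\int_If\ge0.9$. Hölder's inequality gives $\int_{I\cap\Omega}f^3\ge0.8^3/|I|^2\ge cL$. Finally, (15) gives $\mathbb P(M(\tilde X)\in I)\ge0.9^3-Cb\ge2/3$. ∎

*The integrated identity.* Let $X_\theta=\theta F+\sqrt{v_\theta}Z$ and $x_0=\mathbb EM(Z)$. For $0<\alpha\le1/(2\lambda_*)$ define
$$
\omega(x)=\operatorname{sech}(\alpha(x-x_0)),\qquad\langle f\rangle=\int\omega(x)f(x\mathbf 1)\,dx,\qquad\mathcal J(X)=\sup_{y\in\mathbb R^N}\int e_2G_{X+y}(x\mathbf 1)\,dx.
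$$
Let $\bar\pi_t$ be the probability weights proportional to $e^{\tau(X_t+y_t)}$. Changing variables from $x$ to $S$ gives
$$
\int e_2G_{X+y}(x\mathbf 1)\,dx=\tau\,\mathbb E\sum_{s<t}d_{st}^2\bar\pi_s\bar\pi_t\le\tau.\tag{16}
$$

Integrate (6) against $\omega$, and move the factors $e_1$ onto $\omega$. In the terms $e_1^3$ and $e_1^4$, leave one factor in place and use $\int e_1G(x\mathbf 1)\,dx=1$. We have $|\omega'|\le\alpha\omega$ and $|\omega^{(i)}|\le C\alpha^i$ for $i\le3$. Since $k-2-\nu\alpha\ge1/2$ and $H_\nu e_kG\ge0$, every term with $k\ge3$ contributes at least $\nu^k\langle e_kG\rangle/2$. Lemma 3 therefore gives
$$
\langle G_{X_0}-G_F\rangle\ge\frac12\sum_j\lambda_j^3\int_0^1\theta^2\Big\{\frac12\langle e_3G_{X_\theta+W_{\theta\lambda_j}}\rangle-C\alpha\mathcal J(X_\theta)-C\alpha^2\Big\}d\theta.\tag{17}
$$

*A first lower bound.* Let $\alpha\downarrow0$ in (17). Since $\mathbb P(v_\theta\le2)\ge1/2$, Lemma 6(ii), applied conditionally on $v_\theta$, gives $\mathbb EM(\tilde F)-\mathbb EM(\tilde X_0)\ge c\kappa L$.

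Removing the smoothing costs at most $C\ell/\tau\le C\kappa$. Also $\mathbb E\sqrt{v_0}\ge1-\operatorname{Var}(v_0)/2\ge1-C\lambda_*\kappa$. So $\mathbb EM(X_0)\ge x_0-C\kappa$ by (14). Thus
$$
\delta:=\mathbb EM(F)-x_0\ge c\kappa L.
$$

Write $\delta$ as the integral of the difference of the two distribution functions, and split the integral at $x_0\pm y$. Lemma 6(i) and $(z-y)_+\le z^2/(4y)$ give
$$
\delta\le2y\,\rho(M(F),M(Z))+\frac{\delta^2+C/L}{4y}.
$$
Taking $y=(\delta^2+C/L)/(2\delta)$ yields $\rho(M(F),M(Z))\ge c\min\{1,\kappa^2L^3\}$. This proves the lower bound when $\kappa L^{3/2}\ge c_2$, for any fixed $c_2>0$.

*The case $\kappa L^{3/2}<c_2$.* Here $\kappa K^3$ and $\lambda_*K$ are as small as we wish if $c_2$ is small. In particular (10) is available. The constants below do not depend on $c_2$.

We first show that $\mathcal J(X_\theta)\le C\sqrt L$. Let $X=\theta F$, or $X=\sqrt vZ$ with $v$ constant. Apply $\mathbb E\mathcal Nf=0$ to $f=\tau^{-1}\log\sum_te^{\tau(X_t+y_t)}$. This gives
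$$
\tau\,\mathbb E\sum_{s<t}\bar\pi_s\bar\pi_t|\nabla X_s-\nabla X_t|^2=\mathbb E\sum_t\bar\pi_t\mathcal NX_t\le2\,\mathbb E\max_t|X_t|.
$$
We have $|\nabla Z_s-\nabla Z_t|^2=2d_{st}^2$. On $\mathcal G$ we have $|\nabla F_s-\nabla F_t|^2\ge3d_{st}^2$, and $\tau\mathbb P(\mathcal G^c)\le C$. By (14) and (16), $\mathcal J(\theta F)\le C\sqrt L$ for $\theta\ge1/2$, and $\mathcal J(\sqrt vZ)\le C\sqrt L$ for $v\ge1/4$.

Adding an independent vector cannot increase $\mathcal J$, which settles $\theta\ge1/2$. For $\theta<1/2$ we have $\mathbb Ev_\theta\ge3/4$. The Lévy representation gives $\mathbb Ee^{-s\mathcal E_0v_\theta}\le e^{s^2\operatorname{Var}(v_\theta)/2}$ for $s\ge0$. Hence
$$
\mathbb P(v_\theta<1/4)\le\exp(-\kappa^{-4/3}/16)\le1/\tau.
$$
Conditioning on $v_\theta$ and using (16) proves the claim.

Next we locate the interval of Lemma 6(ii). By (5), $\operatorname{Var}v_\theta\le2/L^2$. So $|v_\theta-1+\theta^2|\le2/L$ with probability at least $1/2$. Fix such a value $v$, and let $X=\theta F+W_\nu+\sqrt vZ$ with $\nu\le\lambda_*\le\sqrt{2/L}$. Its coordinates have mean $\nu$ and variance $s^2$, where $|s^2-1|\le4/L$.

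By the multivariate central limit theorem, $\sqrt vZ$ is a weak limit of chi-square fields with many small equal weights. Thus $(X-\nu\mathbf 1)/s$ is a weak limit of fields of the form (2) whose parameters are at most $C\kappa$. Theorem 2 passes to the limit. Together with the argument for (4), it gives
$$
\rho(M(\tilde X),\nu+sM(Z))\le1/6.
$$
By Lemma 6(i) and (14), $|\nu+sM(Z)-x_0|\le C/\sqrt L$ with probability at least $5/6$. So $|M(\tilde X)-x_0|\le C/\sqrt L$ with probability at least $1/2$. The interval $I$ has probability at least $2/3$, so it meets this neighborhood and lies within $C/\sqrt L$ of $x_0$.

Take $\alpha=\sqrt L/A$ with $A\ge2A_0$. Then $\omega\ge c$ on $I$, uniformly in $A$. The expression in braces in (17) is therefore at least $cL-CL/A$. Fix $A$ large. Since $\int\omega\le CA/\sqrt L$, we obtain
$$
\rho(M(\tilde F),M(\tilde X_0))\ge c\kappa L^{3/2}.
$$
By (4) and (9),
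$$
\rho(M(F),M(Z))\ge c\kappa L^{3/2}-C(\kappa^{4/3}\ell^2+b\kappa).
$$
Finally,
$$
\kappa^{1/3}\ell^2L^{-3/2}\le C\{(\kappa L^{3/2})^{1/3}+\kappa^{1/3}\log^2(1/\kappa)\}.
$$
Choosing $c_2$ and then $b_0$ small completes the proof. ∎

### A.4 Proof of Proposition 1

Constants may now depend on $q,\mu_q,\beta,C_0$. Since $|\mathcal I|\le n^2$, we have $\mathbb EM(Z)\le C\sqrt{\log n}$.

*Coupling.* Apply Lemma 2(c) independently for each coordinate $j$ and each time block of length $m$. This gives i.i.d. standard normal $\eta^*_{t,j}$ such that the columns $(\eta_{t,j},\eta^*_{t,j})_t$ are independent over $j$. Put
$$
\zeta_{\iota,k}=\sum_tu_\iota(t)\eta_{t-k},\qquad\zeta^*_{\iota,k}=\sum_tu_\iota(t)\eta^*_{t-k},\qquad\Gamma^{kk'}=\frac{B_k^\top B_{k'}}{\sqrt2\|R\|_F}.
$$

The block sums of $\eta_{t,j}-\eta^*_{t,j}$ are independent and centered. By the Doob and Burkholder inequalities and Lemma 2(c), the maximal partial sum over an interval of length $m'\ge m$ has $L^q$ norm at most $C(m'/m)^{1/2}m^{1/q}$. The windows with $2^am\le m'<2^{a+1}m$ are each contained in one of $Cn/(2^am)$ intervals of length $C2^am$. Their maximal coupling error thus has $L^q$ norm at most $C2^{-a/q}\chi$. Summing over $a$, we have for all $k,j$,
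$$
\begin{gathered}
\|\zeta_{\iota,k,j}-\zeta^*_{\iota,k,j}\|_q\le Cm^{1/q-1/2},\qquad\big\|\max_\iota|\zeta_{\iota,k,j}-\zeta^*_{\iota,k,j}|\big\|_q\le C\chi,\\
\big\|\max_\iota|\zeta^*_{\iota,k,j}|\big\|_q\le C\sqrt{\log n}.
\end{gathered}\tag{18}
$$

Now $Q_\iota=\sum_{k,k'}\mathcal E_0\zeta_{\iota,k}^\top\Gamma^{kk'}\zeta_{\iota,k'}$. Let $Q^*_\iota$ be the same expression with $\zeta^*$ in place of $\zeta$. By rotation invariance, $F$ can be realized as $F_\iota=\sum_{k,k'}\mathcal E_0\zeta_{\iota,0}^{*\top}\Gamma^{kk'}\zeta^*_{\iota,0}$.

*Temporal dependence.* Let $\delta_k=1\wedge\sqrt{k/m}$, so that $\|\zeta^*_{\iota,k,j}-\zeta^*_{\iota,0,j}\|_4\le C\delta_k$. The contributions of distinct unordered pairs $\{j,j'\}$ to $Q^*_\iota-F_\iota$ are orthogonal. Summation by parts and Assumption 2 give
$$
\|Q^*_\iota-F_\iota\|_2\le C\Big\|\sum_{k,k'}\delta_k|\Gamma^{kk'}|\Big\|_F\le C\sum_{l=1}^m(lm)^{-1/2}l^{-\beta}\le Cm^{-\beta'}.
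$$
By Lemma 2(b), $\max_\iota|Q^*_\iota-F_\iota|\le Cm^{-\beta'}\log n$ with probability at least $1-1/n$. By (3), replacing $F$ with $Q^*$ costs at most $Cm^{-\beta'}\log^{3/2}n$.

*Non-Gaussian innovations.* Since $\eta$ and $\eta^*$ have the same covariances, $Q_\iota-Q^*_\iota=\sum_{j,j'}\varphi_\iota^{jj'}$, where
$$
\varphi_\iota^{jj'}=\sum_{k,k'}\Gamma^{kk'}_{jj'}(\zeta_{\iota,k,j}\zeta_{\iota,k',j'}-\zeta^*_{\iota,k,j}\zeta^*_{\iota,k',j'}).
$$
The diagonal terms are independent and centered. Each off-diagonal term has conditional mean zero given either of its two columns.

Let $\bar\Gamma=\sum_{k,k'}|\Gamma^{kk'}|$, so that $\|\bar\Gamma\|_F\le C$, and let $\bar\chi=(\chi+\chi^2)\log^2n$. By (18) and Hölder's inequality,
$$
\big\|\max_\iota|\varphi_\iota^{jj'}|\big\|_{q/2}\le C\bar\Gamma_{jj'}\bar\chi\log^{-3/2}n.\tag{19}
$$
Symmetrize the diagonal sum. Decouple the off-diagonal sum by Lemma 2(d), and symmetrize in each of the two families in turn. Given the columns, apply Lemma 2(b) with $y=q\vee\log n$. Minkowski's inequality in $L^{q/4}$ then gives
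$$
\big\|\max_\iota|Q_\iota-Q^*_\iota|\big\|_{q/2}\le C\log n\,\Big(\sum_{j,j'}\big\|\max_\iota|\varphi_\iota^{jj'}|\big\|_{q/2}^2\Big)^{1/2}\le\frac{C\bar\chi}{\sqrt{\log n}}.
$$
Markov's inequality and (3), with $\varepsilon=\bar\chi^{q/(q+2)}/\sqrt{\log n}$, prove the proposition for $\vartheta=1$.

Under Assumption 3 only diagonal terms occur, and $\bar\Gamma_{jj}\le C/\sqrt p$. By (18), $\sum_j\mathbb E(\varphi_\iota^{jj})^2\le Cm^{2/q-1}$. We may assume that $z=(\vartheta\bar\chi)^{q/(q+2)}\le1$. Put $y=z\log^{-3/2}n$. Then (19) gives
$$
y^{-q/2}\sum_j\mathbb E\max_\iota|\varphi_\iota^{jj}|^{q/2}\le Cz.
$$
Discard each summand whose maximum over $\iota$ exceeds $y$ in absolute value. This alters the sums with probability at most $Cz$, and shifts their means by at most $Cy$. Bernstein's inequality gives
$$
\max_\iota|Q_\iota-Q^*_\iota|\le C\big(m^{1/q-1/2}\sqrt{\log n}+y\log n\big)
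$$
outside an event of probability $Cz+1/n$. An application of (3) completes the proof. ∎

### A.5 Proofs of Theorem 1 and Corollaries 1–2

*Proof of Theorem 1.* Take $\mathcal I=\{(i,m):m<i\le n-m\}$ and $s=\sqrt8\|R\|_F/m$. Then $\mathcal Q_n=sM(Q)$. Since $g(|i-i'|/m)=8\langle u_{i,m},u_{i',m}\rangle^2$, the vector $\mathcal Z$ has the law of $sZ$. So $\rho_n=\rho(M(Q),M(Z))$.

Proposition 1 and Theorem 3 give the lower bound, and the upper bound when $\kappa^{-1}\le m$. Otherwise $L_*=\log n$, and we use Theorem 2 with $\ell=\log(en)$, noting that $1/n\le C\mathcal R_n$. ∎

*Proof of Corollary 1.* If $\kappa L^{3/2}\to0$, then $\kappa\to0$ and
$$
\kappa L_*^{3/2}\le C\{\kappa L^{3/2}+\kappa\log^{3/2}(1/\kappa)\}\to0.
$$
The converse in (i) follows from the lower bound. In (ii), $\kappa\ge p^{-1/2}$ gives $L_*=O(L)$. Part (iii) follows from $p^{-1/2}\le\kappa\le\|R\|_{\rm op}/\|R\|_F\le\|R\|_{\rm op}/\sqrt p$. ∎

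*Proof of Corollary 2.* Combine Proposition 1 with Theorem 2 for $\ell=\log(en^2)$. The field with $p$ equal weights has parameter $p^{-1/2}\le\kappa$, so a second application of Theorem 2 gives the last assertion. ∎
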